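\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pa}{\mathtt{pa}}
\newcommand{\scope}{\mathtt{scope}}
\newcommand{\doo}{\mathrm{do}}
\newcommand{\reach}{\rightsquigarrow}

\title{A short proof that mDAGs capture what observations and interventions reveal about a causal structure with latent variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When can one causal structure with latent variables reproduce all the observational and interventional data of another? Ansanelli, Wolfe and Spekkens showed that this happens exactly when the marginalized DAG (mDAG) of the first contains every directed edge and every face of the mDAG of the second. Their criterion applies to three probing schemes, the weakest of which can force each variable to only one value. We give a short, self-contained proof for all three at once. In one direction, we reassign the error variables of one structure to nodes of the other. In the other direction, we detect an edge by comparing two inputs, and a face by changing one error variable at a time. No graph reductions, entropic inequalities or reconstruction of counterfactual distributions are needed. The argument also shows that, with $n$ visible variables, $n+1$ fixed experiments suffice in place of all $2^n$ patterns of intervention.
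\end{abstract}

\section{Introduction}

A causal structure may contain \emph{visible} variables, which an experimenter can probe, and \emph{latent} ones, which are out of reach. How much of the structure can be learned depends on the probing scheme. Suppose, for instance, that three symptoms always occur together. One hidden condition might cause all three, or the first symptom might cause the other two. Passive observation cannot decide between these explanations. But if each symptom is just as frequent when the other two are suppressed, then the three must have a hidden common cause. The short argument for this fact is the main step of this paper.

Ansanelli, Wolfe and Spekkens~\cite{AWS} say that one causal structure \emph{dominates} another, relative to a probing scheme, if it can realize all the data that the other can. Theorems 1--3 of Ref.~\cite{AWS} characterize dominance for the Observe\&Do scheme, the all-patterns Observe-or-Do scheme and the all-patterns Observe-or-1Do scheme. In each case, dominance amounts to inclusion between the associated \emph{marginalized DAGs} (mDAGs) of Evans~\cite{Evans}. In this work, we prove these three theorems directly from the structural equations.

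The proof in Ref.~\cite{AWS} has several stages. It splits each visible node in two, shows that splitting commutes with the graph reductions of Ref.~\cite{Evans}, and transfers observational results to graphs with input nodes. To detect a latent common cause, it invokes the common-ancestor theorem of Steudel and Ay~\cite{SteudelAy}, which rests on an information-theoretic inequality. To reach the weaker schemes, it uses a path-blocking argument for edges. For faces, it recursively reconstructs Observe\&Do probabilities from one experiment for each subset of the face (see also Lemma 3 of Ref.~\cite{Lauand}). Ref.~\cite{Carey} has since extended the characterization of Observe\&Do equivalence to structures with selection, again by way of reductions to a canonical graph.

Two observations let us omit these stages. Firstly, the mDAG specifies exactly which inputs and which error variables each visible node can read, so the graph never has to be transformed. Secondly, there is no need to reconstruct a distribution. The event that every variable is naturally $0$ is \emph{contained} in the event that a given variable is $0$ when all the others are forced to $0$. If the two events have the same probability, then they are the same event, and any error variable that affects one affects the other.

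Several ingredients come from earlier work. The division into edges and faces, and the shared random bit used to test a face, are taken from Ref.~\cite{AWS}. That a shared bit requires a common source is known~\cite{SteudelAy}; see also Ref.~\cite{Fritz} and Proposition 6.8 of Ref.~\cite{Evans}. We derive what we need of this fact by the standard hybrid argument. Letting latent nodes forward their inputs, and bundling several sources into one, are the devices behind Lemmas 3.7--3.9 of Ref.~\cite{Evans}. Response functions and their consistency property are standard~\cite{Pearl,SWIG}. Interventions on all nodes but one, with varying values, are used to find directed edges in Ref.~\cite{Kenton}. None of these results is assumed below.

In summary, the whole characterization follows from two elementary lemmas and three short paragraphs. The proof uses only passive observation and one further experiment per visible node. It therefore also answers a question in Section 9 of Ref.~\cite{AWS}, which asks whether a scheme weaker than all-patterns Observe-or-1Do can induce the same dominance order.

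The paper is organized as follows. Section~\ref{sec_prelim} fixes the definitions. Section~\ref{sec_response} describes the response functions that a causal structure allows, and Section~\ref{sec_probing} expresses the data of each probing scheme through them. Section~\ref{sec_main} states and proves the theorem. Section~\ref{sec_examples} contains examples and remarks that the proof does not use, and Section~\ref{sec_conclusion} closes with an open problem.

\section{Preliminaries}
\label{sec_prelim}

We use the terminology of Ref.~\cite{AWS}.

\begin{definition}[Partitioned DAG and causal hypothesis]
A \emph{partitioned DAG (pDAG)} $\G$ is a finite directed acyclic graph whose nodes are divided into a nonempty set $V$ of visible nodes and a set of latent nodes. A \emph{causal hypothesis} on $\G$ gives each node $w$ a finite state space $\X_w$, an error variable $E_w$ and a structural equation
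\begin{equation}
X_w=f_w(X_{\pa(w)},E_w),
\label{eq_structural}
\end{equation}
where $\pa(w)$ is the set of parents of $w$. The error variables are mutually independent.
\end{definition}

The variable $E_w$ matters only through the function $f_w(\cdot,E_w)$, for which there are finitely many possibilities. We may thus assume that $E_w$ takes finitely many values, each with positive probability. By independence, the vector $E$ of all error variables then ranges over a finite \emph{product} set $\Omega$ in which \emph{every point has positive probability}.

We write $u\reach v$ if $\G$ has a directed path from $u$ to $v$, with at least one edge, all of whose interior nodes are latent. The \emph{scope} of a node $u$ is
\[
\scope(u)=
\begin{cases}
\{v\in V: u\reach v\} & \text{if $u$ is latent,}\\
\{u\} & \text{if $u$ is visible.}
\end{cases}
\]

\begin{definition}[mDAG of a pDAG]
\label{def_mdag}
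The \emph{mDAG} of $\G$ has node set $V$. It has a \emph{directed edge} $a\to b$ whenever $a,b\in V$ and $a\reach b$. Its \emph{faces} are the sets that are contained in the scope of some node of $\G$.
\end{definition}

This is the latent projection of Ref.~\cite[Definition 4.6]{Evans}. Ref.~\cite{AWS} constructs the same object by a graph reduction, and Appendix~\ref{app_definitions} checks that the two descriptions agree.

\begin{definition}[Structural dominance]
One mDAG \emph{structurally dominates} another on the same nodes if it contains every directed edge and every face of the other.
\end{definition}

\section{Response Functions}
\label{sec_response}

Fix $x\in\X_V=\prod_{v\in V}\X_v$ and $e\in\Omega$. Let every node evaluate its structural equation, but let each visible node $a$ send $x_a$ to its children in place of the value it computed. The computed values are given recursively by
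\begin{equation}
Y_w(x,e)=f_w\big(x_{\pa(w)\cap V},\;Y_{\pa(w)\setminus V}(x,e),\;e_w\big).
\label{eq_response}
\end{equation}
We call the functions $Y_v$, for $v\in V$, the \emph{response functions} of the hypothesis. In the notation of Ref.~\cite{AWS}, $x_v$ is the value of $X_{v^\sharp}$, and $Y_v(x,E)$ is $X_{v^\flat}$.

\begin{lemma}[Allowed response functions]
\label{lemma_response}
Fix a pDAG $\G$, its visible state spaces and its error variables. Functions $F_v:\X_V\times\Omega\to\X_v$, for $v\in V$, are the response functions of some hypothesis on $\G$ if and only if each $F_v$ depends only on
\begin{equation}
\text{the $x_a$ with $a\reach v$}\qquad\text{and}\qquad\text{the $e_u$ with $v\in\scope(u)$.}
\label{eq_arguments}
\end{equation}
\end{lemma}

\begin{proof}
For the ``only if'' side, start from Eq.~\eqref{eq_response} at $v$ and repeatedly substitute the equations of the latent nodes that appear. This follows edges backwards from $v$, passing through latent nodes and stopping at visible ones. The arguments that remain are those listed in~\eqref{eq_arguments}.

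For the ``if'' side, let each latent node output the tuple of all its arguments. Taken in topological order, this defines finite latent state spaces. The node $v$ has $e_v$, and every other argument in~\eqref{eq_arguments} is forwarded to it along a path with latent interior. Let $f_v$ read each of these from one such path and apply $F_v$.
\end{proof}

\section{Probing Schemes}
\label{sec_probing}

For $A\subseteq V$, the intervention $\doo(X_A=x_A)$ replaces Eq.~\eqref{eq_structural} by $X_a=x_a$ at each $a\in A$. The case $A=\emptyset$ is passive observation. We label the values of each visible variable $0,1,\dots$, where $0$ is the value to which a one-value intervention can force it. An all-zero vector is also written $0$.

\begin{definition}[Four probing schemes]
\label{def_schemes}
The \emph{data} of a causal hypothesis under each scheme are the following families of distributions.
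\begin{enumerate}
\item[(a)] \emph{Observe\&Do:} the distribution of $Y_V(x,E)$, for every $x\in\X_V$.
\item[(b)] \emph{All-patterns Observe-or-Do:} $P(X_{V\setminus A}\mid\doo(X_A=x_A))$, for every $A\subseteq V$ and every $x_A$.
\item[(c)] \emph{All-patterns Observe-or-1Do:} $P(X_{V\setminus A}\mid\doo(X_A=0))$, for every $A\subseteq V$.
\item[(d)] \emph{Leave-one-out Observe-or-1Do:} $P(X_V)$, together with $P(X_v\mid\doo(X_{V\setminus\{v\}}=0))$ for every $v\in V$.
\end{enumerate}
\end{definition}

Schemes (a)--(c) are those of Ref.~\cite{AWS}, where any scheme that yields the data (a) is called informationally complete. Scheme (d) consists of the experiments that our proof uses.

\begin{definition}[Dominance and equivalence under a probing scheme]
Let $\G$ and $\G'$ be pDAGs with the same visible nodes. We say that $\G$ \emph{dominates} $\G'$ under a scheme if, for all visible state spaces and every hypothesis on $\G'$, there is a single hypothesis on $\G$ that gives the same family of data. The two are \emph{equivalent} if each dominates the other.
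\end{definition}

\begin{lemma}[Consistency]
\label{lemma_consistency}
For every causal hypothesis, every $B\subseteq V$ and every $x\in\X_V$,
\begin{equation}
P\big(X_B=x_B\mid\doo(X_{V\setminus B}=x_{V\setminus B})\big)=P\big(Y_B(x,E)=x_B\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $e$, and evaluate the intervened equations alongside Eq.~\eqref{eq_response} in a topological order. A visible node $a\notin B$ sends $x_a$ in both evaluations. A node $v\in B$ sends its computed value in the first and $x_v$ in the second. The evaluations therefore agree on the latent nodes and on $B$, up to and including the first $v\in B$ that computes a value other than $x_v$. Such a node exists in one evaluation exactly when it exists in the other.
\end{proof}

By Lemma~\ref{lemma_consistency}, the data (a) determine the data (b), through a formula that does not involve the graph. The data (b) include (c), which include (d). Hence \emph{dominance under any scheme in the list implies dominance under the later ones}. Taking $B=V$ and $B=\{v\}$ in the lemma, we also see that the data (d) contain the numbers
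\begin{equation}
P\big(Y_V(x,E)=x\big)\quad(x\in\X_V)
\qquad\text{and}\qquad
P\big(Y_v(0,E)=0\big)\quad(v\in V).
\label{eq_data}
\end{equation}

\section{Equivalence and Dominance under the Four Probing Schemes}
\label{sec_main}

Parts (a), (b) and (c) of the following statement are Theorems 1, 2 and 3 of Ref.~\cite{AWS}.

\begin{theorem}
\label{th_main}
Let $\G$ and $\G'$ be pDAGs with the same visible nodes, and take any one of the schemes (a)--(d). Then $\G$ dominates $\G'$ under this scheme if and only if the mDAG of $\G$ structurally dominates the mDAG of $\G'$. In particular, $\G$ and $\G'$ are equivalent under this scheme if and only if their mDAGs are equal.
\end{theorem}

\begin{proof}
It is enough to prove the ``if'' side for scheme (a) and the ``only if'' side for scheme (d). Primes mark objects that belong to $\G'$.

\medskip\noindent\emph{The ``if'' side.}
Take a hypothesis on $\G'$. For each node $w$ of $\G'$, the set $\scope'(w)$ is a face of both mDAGs, so we can choose a node $\varphi(w)$ of $\G$ with $\scope'(w)\subseteq\scope(\varphi(w))$. Give each node $u$ of $\G$ the error variable
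\[
E_u=\big(E'_w:\varphi(w)=u\big),
\]
where an empty tuple is a constant. These variables are independent. By Lemma~\ref{lemma_response}, $Y'_v$ depends on $e'_w$ only if $v\in\scope'(w)\subseteq\scope(\varphi(w))$. It depends on $x_a$ only if $a\reach v$ in $\G'$, and hence in $\G$. By Lemma~\ref{lemma_response} again, the $Y'_v$ are also the response functions of a hypothesis on $\G$. That hypothesis has the same data (a).

\medskip\noindent\emph{The ``only if'' side.}
Suppose that $\G$ dominates $\G'$ under scheme (d), and take all visible variables to be binary. For each edge and each face of the mDAG of $\G'$, we use Lemma~\ref{lemma_response} to choose response functions $Y'_v$ on $\G'$. We then let $Y_v$ be the response functions of a hypothesis on $\G$ that gives the same numbers~\eqref{eq_data}.

\medskip\noindent\emph{Case 1: a directed edge $a\to b$.}
Choose $Y'_a=1$, $Y'_b=x_a$, and $Y'_v=0$ for all other $v$. Let $z\in\X_V$ be $1$ at $a$ and $b$, and $0$ elsewhere. Then $Y'_V(z,E')=z$ and $Y'_b(0,E')=0$ with certainty. By~\eqref{eq_data} the same holds on $\G$, so
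\[
Y_b(z,e)=1\qquad\text{and}\qquad Y_b(0,e)=0\qquad\text{for all $e\in\Omega$.}
\]
Thus $Y_b$ depends on $x_a$ or on $x_b$. Since acyclicity rules out $b\reach b$, Lemma~\ref{lemma_response} gives $a\reach b$ in $\G$.

\medskip\noindent\emph{Case 2: a nonempty face $S\subseteq\scope'(w)$.}
Let $E'_w$ be a fair bit. Choose $Y'_v=e'_w$ for $v\in S$, and $Y'_v=0$ for all other $v$. On $\G$, consider the events
\begin{equation}
Z_v=\{e\in\Omega: Y_v(0,e)=0\},\qquad Z=\bigcap_{v\in V}Z_v.
\label{eq_events}
\end{equation}
By~\eqref{eq_data}, $P(Z)=P(Z_v)=\tfrac12$ for each $v\in S$. As $Z\subseteq Z_v$ and every point has positive probability,
\[
Z_v=Z\qquad\text{for all $v\in S$.}
\]
Now walk from a point of $Z$ to a point of $\Omega\setminus Z$, changing one coordinate at a time. Some step leaves $Z$; say that it changes $e_u$. The same step leaves $Z_v$ for every $v\in S$, so each of these $Y_v$ depends on $e_u$. Lemma~\ref{lemma_response} gives $S\subseteq\scope(u)$, and $S$ is a face of the mDAG of $\G$.
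\end{proof}

\section{Examples and Remarks}
\label{sec_examples}

Scheme (d) reveals strictly less than scheme (c), already for three visible nodes $a,b,c$. Let $Y_a=1$. When $x_a=1$, let $Y_b=Y_c=0$. When $x_a=0$, let $Y_b$ and $Y_c$ be fair bits, which are equal in one hypothesis and independent in another. The two hypotheses have the same data (d), but the experiment $\doo(X_a=0)$ separates them.

Case 1 avoids conditioning on the visible mediaries between $a$ and $b$. The proof of Theorem 2 in Ref.~\cite{AWS} instead tests whether $P(X_b\mid X_M)$ changes under $\doo(X_a=0)$, where $M$ is the set of these mediaries. Such a change does not by itself certify an edge. Take $a\to m\to b$, with a latent parent $u$ of $m$ and $b$. Let $X_u$ be a fair bit, and put $X_a=1$, $X_m=X_a\oplus X_u$ and $X_b=X_u$. Then $X_b=X_m\oplus1$ under passive observation and $X_b=X_m$ under $\doo(X_a=0)$, although the mDAG has no edge $a\to b$. As Theorem~\ref{th_main} shows, the result stated in Ref.~\cite{AWS} is unaffected.

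Finally, Case 2 has a quantitative form, which applies to noisy data and also to latent variables with infinitely many values. Its proof is in Appendix~\ref{app_inequality}.

\begin{proposition}
\label{prop_inequality}
For a hypothesis on $\G$, put $p=P(X_V=0)$ and $p_v=P(X_v=0\mid\doo(X_{V\setminus\{v\}}=0))$. If $S\subseteq V$ is not a face of the mDAG of $\G$, then
\begin{equation}
p(1-p)\le\sum_{v\in S}(p_v-p).
\end{equation}
\end{proposition}

For the three symptoms of the Introduction, $p_v=p$ for every $v$. The inequality then fails whenever $0<p<1$, so the symptoms must form a face, whatever directed edges there are among them.

\section{Conclusion}
\label{sec_conclusion}

The directed edges of an mDAG say which inputs a visible node can read, and the faces say which sets of visible nodes can read the same error variable. A structure with more edges and faces can therefore copy the response functions of one with fewer. Conversely, each edge and each face can be witnessed by passive observation together with the experiments that force all variables but one to $0$. This gives the three characterizations of Ref.~\cite{AWS}. It also gives the same characterization for any scheme whose data are determined by (a) and determine (d).

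We leave one question open. For $n$ visible nodes, we have shown that $n+1$ fixed patterns of one-value interventions induce the structural order, but we do not claim that this number is optimal. What is the smallest number of patterns that does so?

\appendix

\section{Agreement of the Two Descriptions of the mDAG}
\label{app_definitions}

This comparison is the content of Lemmas 4.11 and 4.12 of Ref.~\cite{Evans}. We repeat it to confirm that Theorem~\ref{th_main} concerns the same mDAG as Ref.~\cite{AWS}.

In Ref.~\cite{AWS}, each latent node $u$ is first \emph{exogenized}: its parents are joined to its children, and the edges into $u$ are deleted. Next, latent nodes whose children are all children of another, retained, latent node are removed. The mDAG keeps the resulting edges between visible nodes. Its faces are the singletons and the subsets of the child sets of the remaining latent nodes.

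Exogenizing $u$ preserves the relation $w\reach v$ for every node $w$ and every visible $v$. Indeed, a segment $l\to u\to k$ of an old path can be shortened to $l\to k$, and a new edge $l\to k$ can be expanded to $l\to u\to k$. Once no latent node has a parent, $w\reach v$ just means $w\to v$. At that point the edges between visible nodes are those of Definition~\ref{def_mdag}, and the child set of each latent node is its original scope. Discarding a scope that lies inside a retained one changes no face.

\section{Proof of Proposition~\ref{prop_inequality}}
\label{app_inequality}

We randomize the walk of Case 2, using the resampling device familiar from proofs of the Efron--Stein inequality. We need only Lemma~\ref{lemma_consistency} and the ``only if'' side of Lemma~\ref{lemma_response}. Their proofs apply to arbitrary latent and error spaces with measurable structural equations.

Define $Z$ and $Z_v$ by Eq.~\eqref{eq_events}, so that $P(Z)=p$ and $P(Z_v)=p_v$. Since $S$ is not a face, we can assign each node $u$ of $\G$ to some $v\in S\setminus\scope(u)$. Starting from $E$, perform one round for each $v\in S$, in which the errors of the nodes assigned to $v$ are replaced by independent copies. Every vector in this sequence has the distribution of $E$, and the last is independent of the first.

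With probability $p(1-p)$, the first vector lies in $Z$ and the last does not. In that event some round, say that of $v$, begins in $Z\subseteq Z_v$ and ends outside $Z$. By Lemma~\ref{lemma_response}, this round does not change $Y_v(0,\cdot)$, so it ends in $Z_v\setminus Z$. For each fixed $v$, the round of $v$ ends in $Z_v\setminus Z$ with probability $p_v-p$. A union bound over $v\in S$ completes the proof. \qed

\end{document}
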